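\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{The Minimum Degree Threshold for K\"uhn--Osthus Partitions is $(3+o(1))k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dividing a graph so that every vertex keeps a prescribed number of neighbors is a basic problem in graph theory and in fair clustering. K\"uhn and Osthus proved that a graph of sufficiently large minimum degree has a partition $(S,T)$ in which both parts induce minimum degree at least $k$ and every vertex of $S$ also has at least $k$ neighbors in $T$. Ma and Wu showed that minimum degree $(5+o(1))k$ suffices, while complete graphs show that $2k$ does not. We prove that the threshold is $(3+o(1))k$. More generally, if the vertices of $S$ demand $s$ neighbors in $S$ and all vertices demand $t$ neighbors in $T$, then the threshold is $t+(2+o(1))s$ whenever $\log(s+t)=o(s)$. The upper bound combines independent rounding of a fractional assignment with a repair process whose loss does not depend on the size of the graph. The lower bound comes from a graph in which one unavoidable local failure spreads everywhere.
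\end{abstract}

\section{Introduction}

Many partitioning problems ask for a guarantee at every single vertex. In the individually fair clustering of Kar et al.~\cite{Kar}, each point $v$ has a set $\Gamma(v)$ of similar points and demands a given number of them in its own cluster. For two clusters in a graph, such demands are classical. Thomassen~\cite{Tho} showed that a graph of large minimum degree splits into two parts of minimum degree at least $k$. Stiebitz~\cite{Sti} showed that minimum degree $2k+1$ is enough, which is best possible.

This paper concerns partitions in which vertices also demand neighbors in the other part. K\"uhn and Osthus~\cite{KO} showed that no minimum degree allows this to be required of both parts, but that it can be required of one. That is, there is a least integer $f(k)$ such that every graph of minimum degree at least $f(k)$ has a partition into nonempty sets $S$ and $T$, each inducing minimum degree at least $k$, in which every vertex of $S$ has at least $k$ neighbors in $T$. Their bound on $f(k)$ was quadratic, and they asked whether a linear bound holds. Ma and Wu~\cite{MW1} answered this by proving $f(k)\le(5+o(1))k$. This left the leading constant undetermined. We know of no earlier lower bound beyond $f(k)\ge 2k+1$, which comes from complete graphs.

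\paragraph{Proposed Approach.}
Like Kar et al.~\cite{Kar}, we assign the points fractionally, round them independently, and compute the expected number of similar pairs that land together. They control all $n$ points by a union bound, which needs demands of order $\log n$. Here $n$ may be arbitrarily large compared with $k$, so some vertices will receive too many neighbors in $S$. Repairing these failures can remove the very vertices on which most others rely.

We therefore repeat the rounding one vertex at a time, and we repair each failure by removing the vertex on which the fewest others rely. At stationarity, vertices that are about to fail are far rarer than vertices that are merely close to their limit. Hence either repairs are negligible, or some small set brings a very large number of vertices close to their limit. In the second case we build $S$ from that small set and those vertices.

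\paragraph{Contributions.}
We work with a two-parameter function $f(s,t)$, defined in Section~\ref{sec:prelim}, for which $f(k,k)=f(k)$.
\begin{itemize}
\item \textbf{Lower Bound:} If $\log(s+t)=o(s)$, then $f(s,t)\ge t+(2-o(1))s$ (Theorem~\ref{thm:lower}). In particular, Stiebitz's bound does not extend to these partitions, even asymptotically.
\item \textbf{Rounding Theorem:} Suppose every point lists $d$ other points, and let $1\le b\le d$. Then some nonempty cluster contains at most $b$ points of every list, while its members have on average $b-O(\sqrt{b\log d})$ listed points inside it (Theorem~\ref{thm:round}).
\item \textbf{Tight Threshold:} For all $s$ and $t$ we have $f(s,t)\le t+2s+O\big(\sqrt{s\log(s+t)}+\log(s+t)\big)$ (Theorem~\ref{thm:upper}). Consequently $f(k)=(3+o(1))k$.
\end{itemize}

\paragraph{Related Work.}
The closest works are \cite{KO} and \cite{MW1}. The latter combines probabilistic arguments with Ore's theorem on factors of bipartite graphs. Ma and Wu~\cite{MW2} later studied bisections, including ones in which almost all vertices have many neighbors on both sides. Partitions in which each vertex keeps half of its neighbors are studied in \cite{BTV,BL,LZ}.

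Several of our ingredients have precedents. Attaching new vertices to every subset of a given size in a fixed set is the device behind the example of K\"uhn and Osthus~\cite{KO} mentioned above. The spreading of a failure is a threshold contagion in the sense of Morris~\cite{Mor}. Sampling independently and then discarding elements is the pattern of the alteration method~\cite{AS} and of contention resolution schemes~\cite{CVZ}. Our repair process is a variant of single-site Glauber dynamics, and we also use a hard-core distribution. The only outside results used in the proofs are the Chernoff and Hoeffding inequalities.

\section{Preliminaries}\label{sec:prelim}

Graphs are finite and simple, and $s,t$ are positive integers. Let $Z$ be a sum of at most $n$ independent indicator variables, and let $\lambda>0$. We use Hoeffding's inequality, by which each of $\Pr[Z\ge \E Z+\lambda]$ and $\Pr[Z\le \E Z-\lambda]$ is at most $e^{-2\lambda^2/n}$. We also use Chernoff's inequality $\Pr[Z\le(1-\lambda)\E Z]\le e^{-\lambda^2\E Z/2}$. See \cite{AS} for both.

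\subsection{Splits}

\begin{definition}[Split]
An \emph{$(s,t)$-split} of a graph $G$ is a partition $V(G)=S\cup T$ with $S\neq\emptyset$ such that
\begin{enumerate}
\item[(i)] every vertex of $S$ has at least $s$ neighbors in $S$, and
\item[(ii)] every vertex of $G$ has at least $t$ neighbors in $T$.
\end{enumerate}
We write $f(s,t)$ for the least $d$ such that every graph of minimum degree at least $d$ has an $(s,t)$-split.
\end{definition}

The partitions of K\"uhn and Osthus are exactly the $(k,k)$-splits.

\subsection{Lists and Loads}

Condition (ii) limits the number of neighbors that a vertex may have in $S$. We study this limit for a relation that need not be symmetric.

\begin{definition}[List System]
A \emph{$d$-list system} is a nonempty finite set $V$ together with a set $\Gamma(v)\subseteq V\setminus\{v\}$ of size $d$ for every $v\in V$. The \emph{load} of $v$ under $S\subseteq V$ is $a_S(v)=|\Gamma(v)\cap S|$. The set $S$ is \emph{$b$-feasible} if $a_S(v)\le b$ for every $v\in V$. We put $a(S)=\sum_{v\in S}a_S(v)$.
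\end{definition}

Every subset of a $b$-feasible set is $b$-feasible.

\section{Results}

We first construct graphs of minimum degree close to $t+2s$ that have no split. We then show that slightly larger minimum degree always gives one.

\subsection{Impossibility Results}

\begin{theorem}\label{thm:lower}
For every $\eps\in(0,1)$ there is a constant $K$ such that $f(s,t)>t+(2-\eps)s$ whenever $s\ge K\ln(s+t)$.
\end{theorem}

The idea is as follows. Vertices of degree just below $t+2s$ limit the density of $S$ so much that a vertex which loses half of its neighborhood cannot stay in $S$. A region avoided by $S$ therefore grows. A separate gadget ensures that such a region exists.

The graph is assembled from the following bipartite pieces. Their existence is a routine random construction, given in Appendix~\ref{app}.

\begin{claim}\label{cl:mix}
Let $m\ge30$ be an integer and $\eta=1/m$. Suppose that $K$ is sufficiently large in terms of $m$, that $s\ge K\ln(s+t)$, and that $s\le d\le2(s+t)$. Let $I,J$ be disjoint sets of size at most $3m^2d$, and let $p\in(0,1)$ satisfy $p|I|,\,p|J|\ge d/(3m)$. Then there is a bipartite graph between $I$ and $J$ for which the following hold, also with $I$ and $J$ exchanged.
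\begin{enumerate}
\item[(a)] Every vertex of $I$ has at least $p|J|/(1+\eta)$ neighbors in $J$.
\item[(b)] For every $X\subseteq J$ with $|X|\le8m^2s$, fewer than $\eta s$ vertices of $I$ have more than $p|X|+\eta s$ neighbors in $X$.
\end{enumerate}
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put
\[
m=\lceil30/\eps\rceil,\qquad \eta=1/m,\qquad b=\lfloor(2-\eps)s\rfloor,\qquad d=t+b,\qquad h=\lceil b/2\rceil .
\]
Take $K$ large enough that Claim~\ref{cl:mix} applies and $\eta s\ge5$. Then
\begin{equation}\label{eq:par}
b-h\le b/2\le(1-15\eta)s,\qquad h\le(1-14\eta)s,\qquad h\le d/2 .
\end{equation}
We construct a graph of minimum degree at least $d$ with no $(s,t)$-split.

\medskip\noindent\emph{Layers.}
The graph contains disjoint independent sets called \emph{layers}. Certain pairs of layers are \emph{linked}, and each link has a \emph{mass} between $m$ and $m^2$. There are three kinds of layers.
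\begin{itemize}
\item There are $h$ \emph{hub layers}, each of size $m^2d$. Let $H$ be their union.
\item For every ordered pair $(P,Q)$ of disjoint $h$-subsets of $H$ there is a \emph{seed layer} $Y_{P,Q}$ of size $\lfloor m^2d^2/(d-h)\rfloor$.
\item The \emph{ring layers} are linked in an oriented cycle. Along this cycle the masses run through the block $m,m+1,\dots,m^2$, which is repeated once for every hub or seed layer. A ring layer with incoming mass $m^2$ and outgoing mass $m$ is a \emph{junction}.
\end{itemize}
Link each hub or seed layer to a junction of its own, with mass $m^2$. For a ring or hub layer $I$, let $M(I)$ be the total mass of its links. We give each ring layer $I$ the size $M(I)d$; this formula also holds for hub layers. Every layer has size between $md$ and $3m^2d$, and a layer with a link of mass $\mu$ has size at least $\mu d$.

\medskip\noindent\emph{Edges.}
For a link of mass $\mu$ between $I$ and $J$, insert the graph of Claim~\ref{cl:mix} with
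\[
p=p_{IJ}=(1+\eta)\frac{\mu d^2}{|I||J|}.
\]
The size bounds give $p_{IJ}\le2\eta$ and $p_{IJ}|I|,\,p_{IJ}|J|\ge d/(3m)$. Next, join every vertex of $Y_{P,Q}$ to every vertex of $Q$.

Finally we add vertices called \emph{guards}. A set of size $N\ge r$ can be covered by $\lceil N/r\rceil$ subsets of size $r$ so that no element is covered more than twice. Call this an \emph{$r$-cover}.
\begin{itemize}
\item For every layer, take a $d$-cover. For each of its sets, add a \emph{plain guard} adjacent to that set.
\item For every seed layer $Y_{P,Q}$, take a $(d-h)$-cover of its junction. For each of its sets, add a \emph{special guard} adjacent to that set and to $P$.
\end{itemize}
Every guard has degree exactly $d$. By Claim~\ref{cl:mix}(a), a link of mass $\mu$ gives each vertex of $I$ at least $\mu d^2/|I|$ neighbors. Thus vertices of ring and hub layers have degree at least $d$, and vertices of seed layers have degree at least $(d-h)+h=d$.

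\medskip\noindent\emph{Density of $S$.}
Suppose that $(S,T)$ is an $(s,t)$-split. Every guard has at most $b$ neighbors in $S$. The plain guards therefore give, for every layer $J$,
\begin{equation}\label{eq:cap}
|S\cap J|\le b\lceil|J|/d\rceil\le(1+\eta)\,b|J|/d\le8m^2s .
\end{equation}
Call a vertex of a layer $I$ \emph{typical} if, for each layer $J$ linked to $I$, it has at most $p_{IJ}|S\cap J|+\eta s$ neighbors in $S\cap J$. A layer has at most three links. By Claim~\ref{cl:mix}(b), at most $3\eta s$ of its vertices are not typical. Call a layer \emph{thin} if it contains at most $s$ vertices of $S$.

\medskip\noindent\emph{Some hub or seed layer is thin.}
Suppose that no hub layer is thin. Then $H\cap S$ contains an $h$-set $P$. Each of the $h$ hub layers contains a vertex of $T$, because its plain guards need neighbors in $T$. So $H\cap T$ contains an $h$-set $Q$.

Let $Y=Y_{P,Q}$, and let $Z$ be its junction. Each special guard of $Z$ already has the $h$ vertices of $P$ as neighbors in $S$. Hence
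\[
|S\cap Z|\le(b-h)\left\lceil\frac{|Z|}{d-h}\right\rceil\le(1+\eta)\,\frac b2\cdot\frac{|Z|}{d-h}.
\]
Since $m^2d^2/(d-h)\le(1+\eta)|Y|$, we obtain $p_{YZ}|S\cap Z|\le(1+\eta)^3b/2$. Outside $Z$, a vertex of $Y$ is adjacent only to $Q\subseteq T$ and to at most two guards. By \eqref{eq:par}, the number of neighbors in $S$ of a typical vertex of $Y$ is at most
\[
(1+\eta)^3b/2+\eta s+2<s .
\]
No typical vertex of $Y$ lies in $S$, so $Y$ is thin.

\medskip\noindent\emph{Thinness spreads.}
Let $I$ be a ring layer that is linked to a thin layer with mass at least $(\frac12-\eta)M(I)$. Consider the sum of $p_{IJ}|S\cap J|$ over the layers $J$ linked to $I$. The thin layer contributes at most $2\eta s$. By \eqref{eq:cap}, any other link, of mass $\mu$, contributes at most $(1+\eta)^2b\mu/M(I)$. A vertex of $I$ is adjacent to at most four guards. So the number of neighbors in $S$ of a typical vertex of $I$ is at most
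\[
2\eta s+(1+\eta)^2\left(\tfrac12+\eta\right)b+3\eta s+4\ \le\ (1+5\eta)\,b/2+6\eta s\ <\ s .
\]
Therefore $|S\cap I|\le3\eta s$, and in particular $I$ is thin.

At a junction, the incoming link and the link to its hub or seed layer each carry a fraction $m^2/(2m^2+m)\ge\frac12-\eta$ of the mass. At any other ring layer, the incoming link carries a fraction $\mu/(2\mu+1)\ge\frac12-\eta$. Start at the junction of a thin hub or seed layer and go once around the cycle. We conclude that every ring layer contains at most $3\eta s$ vertices of $S$.

\medskip\noindent\emph{The set $S$ is empty.}
A seed vertex or special guard now has at most $h+3\eta s+2<s$ neighbors in $S$, so it is not in $S$. A hub vertex then has at most $3\eta s+2<s$ neighbors in $S$, so it is not in $S$. A ring vertex then has at most $6\eta s+4<s$ neighbors in $S$, so it is not in $S$ either. Only the plain guards remain, and they form an independent set. Thus $S=\emptyset$, a contradiction. Hence $f(s,t)\ge d+1>t+(2-\eps)s$.
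\end{proof}

\subsection{Rounding Results}

The construction shows that minimum degree inside $S$ is fragile. We therefore aim for large average degree and pass to a subgraph only at the end. The main step is the following theorem. Its bound is nearly optimal, since $a(S)\le b|S|$ for every $b$-feasible set $S$.

\begin{theorem}\label{thm:round}
Let $d\ge2$ and $1\le b\le d$ be integers, and let $g=\lceil3\sqrt{b\ln d}\,\rceil$. Every $d$-list system has a nonempty $b$-feasible set $S$ with $a(S)\ge(b-5g)|S|$.
\end{theorem}

Let $w(u)=|\{v:u\in\Gamma(v)\}|$ be the number of lists containing $u$. Order the points as $u_1,\dots,u_n$ so that $w(u_1)\ge\dots\ge w(u_n)$. Algorithm~\ref{alg} maintains an independent rounding $U$ of the constant fractional assignment $x$, together with a feasible subset $S\subseteq U$.

\begin{algorithm}[ht]
\caption{One step of \textsc{Round-and-Repair}}\label{alg}
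\begin{algorithmic}[1]
\Require $x\in(0,1)$ and sets $S\subseteq U\subseteq V$, where $S$ is $b$-feasible.
\State Choose $u\in V$ uniformly, and toss a coin that shows heads with probability $x$.
\If{tails}
\State Remove $u$ from $U$ and from $S$, where present.
\Else
\State Add $u$ to $U$ and to $S$, where absent.
\While{some point has load greater than $b$ under $S$}
\State Let $v$ be the first such point. \emph{Evict} the last point of $\Gamma(v)\cap S$ from $S$, leaving it in $U$.
\EndWhile
\EndIf
\State \textbf{return} $(S,U)$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
If $b\le5g$, any single point will do. So assume $b>5g$. Then $d\ge6$, and $g^2\ge9b\ln d$ gives
\begin{equation}\label{eq:g}
g\ge45\ln d .
\end{equation}
Call $v$ \emph{crowded} under $S$ if $a_S(v)\ge b-g$, and let $N(S)$ be the number of crowded points in $V$. Call $S$ \emph{popular} if it is $b$-feasible and $N(S)>12d^2|S|$. Claim~\ref{cl:pop} below proves the theorem when a popular set exists. We may therefore assume that
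\begin{equation}\label{eq:nopop}
N(S)\le12d^2|S|\qquad\text{for every $b$-feasible set }S .
\end{equation}

Put $x=(b-2g)/d$. Algorithm~\ref{alg} defines a Markov chain on finitely many states. Let $(S,U)$ have any stationary distribution of this chain. The set $U$ evolves on its own by resampling one random coordinate. At stationarity it therefore contains each point independently with probability $x$. Let $D=U\setminus S$, and fix a prefix $X=\{u_1,\dots,u_i\}$ of the order.

\medskip\noindent\emph{Few loads reach $b$.}
Fix $v\in V$, and let $P_j=\Pr[a_{S\cap X}(v)=j]$. By stationarity, one step takes $a_{S\cap X}(v)$ from at most $j$ to at least $j+1$ with the same probability as it does the reverse. The upward move requires load exactly $j$, a point $u\in(\Gamma(v)\cap X)\setminus S$, and heads. The downward move certainly happens if the load is $j+1$, the point $u$ lies in $\Gamma(v)\cap X\cap S$, and the coin shows tails. Hence
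\[
P_{j+1}\,(j+1)(1-x)\le P_j\,(d-j)\,x .
\]
For $b-g\le j<b$ we have $j\ge xd$, so $d-j\le(1-x)d$. Thus
\[
P_{j+1}\le\frac{xd}{j+1}P_j\le\frac{b-2g}{b-g}P_j\le\Big(1-\frac gb\Big)P_j .
\]
It follows that $P_b\le e^{-g^2/b}P_{b-g}\le d^{-9}P_{b-g}$. Summing over $v$ and applying \eqref{eq:nopop} to $S\cap X$ gives
\begin{equation}\label{eq:tight}
\sum_{v\in V}\Pr[a_{S\cap X}(v)=b]\le d^{-9}\,\E N(S\cap X)\le12d^{-7}|X| .
\end{equation}

\medskip\noindent\emph{Few points of the prefix are missing.}
Adding $u$ raises no load above $b+1$, so each $v$ causes at most one eviction in a step. Suppose that $v$ evicts a point of $X$. That point is the last of the $b+1$ points then in $\Gamma(v)\cap S$, so all of them lie in $X$. Consequently $a_{S\cap X}(v)=b$ before the step, and $u\in\Gamma(v)$. By \eqref{eq:tight}, the expected number of evictions from $X$ in one step is at most $(d/n)\cdot12d^{-7}|X|$.

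In one step, $|D\cap X|$ first drops by one if $u\in D\cap X$, whatever the coin shows. It then rises by the number of evictions from $X$. At stationarity its expected change is zero, so $\E|D\cap X|/n$ equals the expected number of these evictions. Hence, for every prefix $X$,
\begin{equation}\label{eq:prefix}
\E|D\cap X|\le\gamma|X|,\qquad\text{where }\gamma=12d^{-6}.
\end{equation}

\medskip\noindent\emph{Most pairs survive.}
Put $w(u_{n+1})=0$. Since the weights are nonincreasing, \eqref{eq:prefix} and summation by parts give
\[
\E\sum_{u\in D}w(u)=\sum_{i=1}^n\big(w(u_i)-w(u_{i+1})\big)\,\E\big|D\cap\{u_1,\dots,u_i\}\big|\le\gamma\sum_{i=1}^nw(u_i)=\gamma dn .
\]
Also $\E|D|\le\gamma n$. Removing a point $u$ from a set lowers $a(\cdot)$ by at most $d+w(u)$. By independence, $\E\,a(U)=x^2dn$. Therefore $\E\,a(S)\ge x^2dn-2\gamma dn$. Since $\E|S|\le xn$ and $xd\ge1$, we obtain
\[
\E\big[a(S)-(xd-1)|S|\big]\ge(x-2\gamma d)\,n\ge\big(d^{-1}-24d^{-5}\big)n>0 .
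\]
Some outcome thus satisfies $a(S)>(b-2g-1)|S|$. This set is nonempty and $b$-feasible, and $2g+1\le5g$.
\end{proof}

It remains to treat popular sets. We keep the notation above and the assumption $b>5g$.

\begin{claim}\label{cl:pop}
If a popular set exists, then some nonempty $b$-feasible set $S^*$ satisfies $a(S^*)\ge(b-5g)|S^*|$.
\end{claim}

\begin{proof}
Choose a popular set $S$ for which $N=N(S)$ is largest. Then $|S|<N/(12d^2)$, and every $b$-feasible set $S'$ satisfies
\begin{equation}\label{eq:max}
N(S')\le\max\{N,\ 12d^2|S'|\}.
\end{equation}
We shrink $S$ slightly to make room, and then add many of its crowded points.

\medskip\noindent\emph{Making room.}
Form $S_0$ by deleting each point of $S$ independently with probability $2g/b$. If $v$ is crowded under $S$, then $\E\,a_{S_0}(v)$ lies in $[b-3g,\,b-2g]$. Call such a point \emph{bad} unless $b-4g<a_{S_0}(v)<b-g$; no other point is called bad. By Hoeffding's inequality, a crowded point is bad with probability at most $2e^{-2g^2/b}\le2d^{-18}$. Fix an outcome $S_0$ with at most $2d^{-18}N$ bad points. Every point of $V$ that is not bad has load less than $b-g$ under $S_0$.

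Let $R$ consist of the points that are crowded under $S$, are not bad, lie outside $S$, and lie in the list of no bad point. Then
\[
N\ge|R|\ge N-(d+1)\cdot2d^{-18}N-\frac N{12d^2}\ge\frac N2 .
\]

\medskip\noindent\emph{Adding crowded points.}
Call $Y\subseteq R$ \emph{admissible} if $S_0\cup Y$ is $b$-feasible. Choose an admissible set $Y$ with probability proportional to $(2d)^{-|Y|}$.

Let $v$ be a point that is not bad, and let $P_j=\Pr[a_{S_0\cup Y}(v)=j]$. For $j\ge b-g$, every admissible set giving load $j+1$ arises from one giving load $j$ by adding one of the $d$ points of $\Gamma(v)$. Hence $P_{j+1}\le P_j/2$, and so $P_b\le2^{-g}P_{b-g}$. Since $|S_0\cup Y|\le2N$, inequality \eqref{eq:max} gives $N(S_0\cup Y)\le24d^2N$ for every admissible $Y$. The expected number of points that are not bad and have load $b$ is therefore at most $2^{-g}\cdot24d^2N$.

Call $u\in R\setminus Y$ \emph{blocked} if $Y\cup\{u\}$ is not admissible. A blocked point lies in the list of a point of load $b$, and by the choice of $R$ that point is not bad. By \eqref{eq:g} we have $2^g\ge d^{31}$. So the expected number of blocked points is at most $24d^32^{-g}N\le N/4$.

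For $u\in R$, pair each admissible set containing $u$ with the set obtained by removing $u$. This shows that
\[
\Pr[u\notin Y\text{ and $u$ is not blocked}]=2d\,\Pr[u\in Y].
\]
Hence $(2d+1)\Pr[u\in Y]=1-\Pr[u\text{ is blocked}]$. Summing over $R$ yields
\[
\E|Y|\ge\frac{N/2-N/4}{2d+1}\ge\frac N{12d}>d|S|\ge d|S_0| .
\]
Fix an admissible $Y$ with $|Y|>d|S_0|$, and put $S^*=S_0\cup Y$. Every point of $Y$ has load greater than $b-4g$ already under $S_0$. As $b\le d$,
\[
a(S^*)\ge(b-4g)|Y|\ge(b-4g)\frac d{d+1}|S^*|\ge(b-4g-1)|S^*|\ge(b-5g)|S^*| .\qedhere
\]
\end{proof}

We now return to graphs.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for all positive integers $s$ and $t$,
\[
f(s,t)\le t+\Big\lceil2s+C\big(\sqrt{s\ln(s+t)}+\ln(s+t)\big)\Big\rceil .
\]
\end{theorem}

\begin{proof}
Put $\ell=\ln(s+t)$, $b=\lceil2s+C(\sqrt{s\ell}+\ell)\rceil$, $d=t+b$ and $g=\lceil3\sqrt{b\ln d}\,\rceil$. We have $b\le(3+2C)(s+\ell)$ and $d\le(4+2C)(s+t)$. Since $\ell\ge\ln2$, the second bound gives $\ln d\le\ell\log_2(8+4C)$. Hence
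\[
5g\le5+15\sqrt{(3+2C)\log_2(8+4C)}\,\big(\sqrt{s\ell}+\ell\big)\le C\big(\sqrt{s\ell}+\ell\big)
\]
when $C$ is a sufficiently large absolute constant. Thus $b-5g\ge2s$.

Let $G$ have minimum degree at least $d$, and let $\Gamma(v)$ be any $d$ neighbors of $v$. Theorem~\ref{thm:round} gives a nonempty $b$-feasible set $S'$ with $a(S')\ge2s|S'|$. Each edge inside $S'$ is counted at most twice by $a(S')$, so $S'$ spans at least $s|S'|$ edges.

Repeatedly delete from $S'$ a vertex with fewer than $s$ remaining neighbors. Deleting every vertex would remove fewer than $s|S'|$ edges, so a nonempty set $S$ remains, and it induces minimum degree at least $s$. The set $S$ is $b$-feasible, so every vertex of $G$ has at least $d-b=t$ neighbors outside $S$. Therefore $(S,V(G)\setminus S)$ is an $(s,t)$-split.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together determine the threshold.

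\begin{corollary}
If $s\to\infty$ and $\log(s+t)=o(s)$, then $f(s,t)=t+(2+o(1))s$. In particular,
\[
(3-o(1))k\le f(k)\le3k+O\big(\sqrt{k\log k}\big).
\]
\end{corollary}

\section{Conclusion}

We have shown that the minimum degree needed for the partition theorem of K\"uhn and Osthus is $(3+o(1))k$. The upper bound comes from independent rounding with repairs, and holds regardless of the order and maximum degree of the graph. It pays a factor of two in passing from average degree to minimum degree inside $S$, and the lower bound shows that this factor is unavoidable. We have not determined the order of $f(k)-3k$, nor the behavior of $f(s,t)-t$ when $t$ is exponentially large in $s$.

\begin{thebibliography}{99}
\bibitem{AS} N. Alon and J. H. Spencer. \emph{The Probabilistic Method}. Fourth edition, Wiley, 2016.
\bibitem{BL} A. Ban and N. Linial. Internal partitions of regular graphs. \emph{J. Graph Theory} 83 (2016). arXiv:1307.5246.
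\bibitem{BTV} C. Bazgan, Zs. Tuza and D. Vanderpooten. The satisfactory partition problem. \emph{Discrete Appl. Math.} 154 (2006), 1236--1245.
\bibitem{CVZ} C. Chekuri, J. Vondr\'ak and R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. \emph{SIAM J. Comput.} 43 (2014).
\bibitem{Kar} D. Kar, M. Kosan, D. Mandal, S. Medya, A. Silva, P. Dey and S. Sanyal. Feature-based individual fairness in $k$-clustering. arXiv:2109.04554.
\bibitem{KO} D. K\"uhn and D. Osthus. Partitions of graphs with high minimum degree or connectivity. \emph{J. Combin. Theory Ser. B} 88 (2003), 29--43.
\bibitem{LZ} S. Lin and Q. Zeng. Internal partitions of $5$-regular and $8$-regular graphs. arXiv:2610.19014.
\bibitem{MW1} J. Ma and H. Wu. Partitioning graphs with linear minimum degree. \emph{Random Structures \& Algorithms}, 2024.
\bibitem{MW2} J. Ma and H. Wu. Bisections of graphs under degree constraints. \emph{Advances in Combinatorics}, 2026. arXiv:2504.15096.
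\bibitem{Mor} S. Morris. Contagion. \emph{Rev. Econom. Stud.} 67 (2000), 57--78.
\bibitem{Sti} M. Stiebitz. Decomposing graphs under degree constraints. \emph{J. Graph Theory} 23 (1996), 321--324.
\bibitem{Tho} C. Thomassen. Graph decomposition with constraints on the connectivity and minimum degree. \emph{J. Graph Theory} 7 (1983), 165--167.
\end{thebibliography}

\appendix
\section{Proof of Claim~\ref{cl:mix}}\label{app}

\begin{proof}
Include each edge between $I$ and $J$ independently with probability $p$. Note that $d\ge s\ge K\ln2$, so $d$ and $s$ are large in terms of $m$.

For (a), every vertex has expected degree at least $d/(3m)$, and $1/(1+\eta)\le1-\eta/2$. By Chernoff's inequality and a union bound, (a) fails on one of the two sides with probability at most $6m^2d\,e^{-d/(24m^3)}$. This is less than $1/2$ for large $K$.

For (b), fix a nonempty set $X\subseteq J$ with $|X|\le8m^2s$, and fix $r=\lceil\eta s\rceil$ vertices of $I$. By Hoeffding's inequality, each of them has more than $p|X|+\eta s$ neighbors in $X$ with probability at most $e^{-s/(4m^4)}$. These $r$ events are independent, so they all occur with probability at most $e^{-s^2/(4m^5)}$. The number of choices for $X$ and the $r$ vertices is at most $(3m^2d+1)^{8m^2s+r}\le(4m^2d)^{9m^2s}$. Hence (b) fails on one of the two sides with probability at most
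\[
2\exp\Big(9m^2s\ln(4m^2d)-\frac{s^2}{4m^5}\Big).
\]
Since $d\le2(s+t)$, we have $\ln(4m^2d)\le\log_2(16m^2)\ln(s+t)\le\log_2(16m^2)\,s/K$. So this probability is also less than $1/2$ for large $K$. Some outcome therefore satisfies both (a) and (b).
\end{proof}

\end{document}
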